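# Banach vs. Hilbert Embeddings of Probability Measures: A Uniformly Convex Metric That No MMD Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding probability measures into a uniformly convex reproducing kernel Banach space (RKBS) was proposed as a source of richer distances than the maximum mean discrepancy (MMD). We ask whether such a distance can keep apart distributions that MMDs merge. For bounded kernels built from $L^q$ spaces it cannot, because the distance is bounded by a power of an MMD. In general it can. We construct a uniformly convex and uniformly smooth RKBS on $\mathbb R^d$, with a bounded, continuous, translation invariant kernel, whose metric is controlled by no bounded MMD and has no uniform embedding, even a nonlinear one, into a Hilbert space. The construction glues together quadratic forms that are positive only on sparse vectors. It also shows that expanders of large girth embed coarsely into a uniformly convex space.

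## 1 Introduction

A standard way to compare two probability measures is to compare their mean elements in a reproducing kernel Hilbert space (RKHS) [8, 26]. Following the introduction of RKBSs [27], Sriperumbudur, Fukumizu and Lanckriet [25] extended this method to uniformly convex and uniformly Fréchet differentiable RKBSs, called s.i.p. RKBSs. They concluded that the resulting distances are harder to compute but richer. This paper examines the second half of that conclusion.

Several later works compare the two geometries. Two-sample tests with $L^p$ distances were studied in [23], obstructions to including a function space in an RKHS in [24], and Banach space representations of margin classes in [1]. Failure of an inclusion rules out a linear bound between the corresponding distances. It leaves open that one distance is always small when the other is.

Formally, a bounded measurable positive definite (pd) kernel $k$ with RKHS $\mathcal H$, and an s.i.p. RKBS $\mathcal B$ with reproducing kernel $K$, define

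$$\gamma_k(\mathbb P,\mathbb Q)=\Big\|\int k(\cdot,x)\,d(\mathbb P-\mathbb Q)(x)\Big\|_{\mathcal H},\qquad \gamma_K(\mathbb P,\mathbb Q)=\Big\|\int K(\cdot,x)\,d(\mathbb P-\mathbb Q)(x)\Big\|_{\mathcal B'}.$$

We say that $\gamma_k$ *controls* $\gamma_K$ if $\gamma_k(\mathbb P_n,\mathbb Q_n)\to0$ implies $\gamma_K(\mathbb P_n,\mathbb Q_n)\to0$. Our question is:

$(\star)$ *Is the distance of every bounded s.i.p. RKBS embedding controlled by some MMD?*

*First*, in Section 4.1, we observe that the answer is yes for the $L^q$ construction from which the examples of [25] are drawn. *Second*, in Section 4.2, we give the main result: the answer is no in general, even for translation invariant kernels on the line. *Third*, in Section 5, we present the construction and a consequence for expanders.

The closest earlier results come from harmonic analysis and Banach space theory. Rudin [21] found weakly almost periodic functions that are not uniform limits of Fourier transforms of measures. These are kernels of invariant *reflexive* spaces [17], but reflexivity gives neither uniform convexity nor a rate of estimation. Our kernel has Rudin's property in a uniformly convex space.

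Uniform convexity is the main difficulty. Spaces obtained by complex interpolation with a Hilbert space inherit Hilbertian bounds up to a power, and Pisier [20] left open whether a qualitative version holds for all uniformly convex spaces. Two related questions are whether their unit balls always embed uniformly into a Hilbert space (see [3, Chapter 9] and [5]), and whether they can coarsely contain expanders [15, 18, 19]. Kondo [14] placed expanders in CAT(0) spaces, but we know of no earlier uniformly convex Banach example. Theorem 4, Remark 5 and Corollary 8 answer these three questions. Proofs are collected in the appendix.

## 2 Notation

$\mathscr P(\mathcal X)$ is the set of Borel probability measures on $\mathcal X$, and $\phi_{\mathbb P}$ is the characteristic function of $\mathbb P\in\mathscr P(\mathbb R^d)$. Banach spaces are real, except that $L^q$ may be complex in Section 4.1.

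The space $c_{00}$ consists of the finitely supported functions $\nu:\mathbb Z\to\mathbb R$, which we also regard as signed measures. It has unit vectors $\delta_a$ and the usual norms $\|\cdot\|_1$ and $\|\cdot\|_2$. We write
$$\Sigma_j:=\{\nu\in c_{00}:|\operatorname{supp}\nu|\le2^j\}.$$
We identify $a\in\mathbb Z$ with $(a,0,\dots,0)\in\mathbb R^d$. Graphs are finite and connected, and $\operatorname{dist}$ is the graph distance. The symbols $\varrho_i$ denote independent uniform signs.

## 3 Preliminaries: S.i.p. RKBSs and Renorming

**Definition 1** ([27])**.** *An RKBS on $\mathcal X$ is a reflexive Banach space $\mathcal B$ of functions on $\mathcal X$ whose dual is realized as a space of functions on $\mathcal X$, with continuous point evaluations on both. It is an s.i.p. RKBS if it is uniformly convex and uniformly Fréchet differentiable (equivalently, uniformly convex and uniformly smooth).*

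The element $K(\cdot,x)\in\mathcal B'$ represents evaluation at $x$ on $\mathcal B$, and $K(x,\cdot)\in\mathcal B$ represents evaluation at $x$ on $\mathcal B'$. We call the embedding *bounded* if $\sup_x\|K(\cdot,x)\|_{\mathcal B'}<\infty$. In that case, by [25, Theorem 4],

$$\gamma_K(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\mathcal B}\le1}\Big|\int f\,d(\mathbb P-\mathbb Q)\Big|. \tag{1}$$

If in addition $\mathcal B'$ has Rademacher type $t>1$, then $\gamma_K$ can be estimated from $m$ samples at the distribution-free rate $m^{-(1-1/t)}$ [25, Theorem 9].

We will obtain uniform convexity from an approximate parallelogram law,

$$\|x+y\|^2+\|x-y\|^2\le2\lambda\big(\|x\|^2+\|y\|^2\big). \tag{2}$$

**Theorem 2** ([10] and [2, Proposition 2.3])**.** *Suppose a Banach space satisfies (2) with $\lambda<2$. Then it is uniformly non-square, hence superreflexive. For any group of linear isometries, it has an equivalent invariant norm that is uniformly convex and uniformly smooth.*

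Induction on $l$ in (2) gives

$$\mathbb E\Big\|\sum_{i\le2^l}\varrho_ix_i\Big\|^2\le\lambda^l\sum_{i\le 2^l}\|x_i\|^2. \tag{3}$$

This implies type $t$ whenever $2\lambda<2^{2/t}$. Indeed, suppose $\sum\|x_i\|^t=1$ and the norms decrease. Then the block $2^l\le i<2^{l+1}$ contributes at most $(2\lambda)^{l/2}2^{-l/t}$ to the $L^2$ norm of the random sum, and these bounds are summable.

## 4 Control of RKBS Metrics by MMDs

### 4.1 When is $\gamma_K$ controlled?

The examples in [25] come from its Corollary 15, in which

$$\gamma_K(\mathbb P,\mathbb Q)=\Big\|\int b(x,\cdot)\,d(\mathbb P-\mathbb Q)(x)\Big\|_{L^q(\mu)}. \tag{4}$$

The interpolation argument of [5, 20] adapts to this setting.

**Theorem 3** ($L^q$ embeddings)**.** *Let $1<q<\infty$, let $\mu$ be $\sigma$-finite, and let $b$ be jointly measurable with $\sup_x\|b(x,\cdot)\|_{L^q(\mu)}\le1$. Put $\theta=2\min(1/q,1-1/q)$. Then there is a pd kernel $k$ with $k(x,x)\le1$ such that (4) satisfies $\gamma_K\le2^{1-\theta}\gamma_k^\theta$.*

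For these spaces the Mazur map [3, Chapter 9] also embeds $(\mathscr P(\mathcal X),\gamma_K)$ uniformly into a Hilbert space.

### 4.2 A metric that no MMD controls

Both properties fail for general s.i.p. RKBSs.

**Theorem 4** (Main result)**.** *Let $d\ge1$ and $1<t<2$. There is an s.i.p. RKBS $\mathcal B$ on $\mathbb R^d$ with a translation invariant norm and a bounded, injective embedding, such that $\mathcal B'$ has type $t$ and $K(x,y)=\psi(x-y)$ with $\psi$ bounded and continuous. For some $c>0$ it has the following properties.*

*(a) There are finitely supported $\mathbb P_n,\mathbb Q_n$ with*
$$\sup_{\omega\in\mathbb R^d}|\phi_{\mathbb P_n}(\omega)-\phi_{\mathbb Q_n}(\omega)|\to0\qquad\text{and}\qquad\gamma_K(\mathbb P_n,\mathbb Q_n)\ge c.$$
*Moreover, $\psi$ is not a uniform limit of Fourier transforms of finite complex measures.*

*(b) For every bounded pd kernel $k$ on $\mathbb R^d$, translation invariant or not,*
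$$\inf\{\gamma_k(\mathbb P,\mathbb Q):\gamma_K(\mathbb P,\mathbb Q)\ge c\}=0.$$

*(c) For every uniformly continuous map $\Xi$ from $(\mathscr P(\mathbb R^d),\gamma_K)$ into a Hilbert space,*
$$\inf\{\|\Xi(\mathbb P)-\Xi(\mathbb Q)\|:\gamma_K(\mathbb P,\mathbb Q)\ge c\}=0.$$

Part (b) answers $(\star)$. By Bochner's theorem, the sequence in (a) has vanishing MMD uniformly over all continuous translation invariant pd kernels with $k(0,0)=1$. Choosing such a kernel separately for each pair therefore does not help. Yet $\gamma_K$ is estimable at a rate whose exponent is as close to $1/2$ as we like.

Part (a) also shows that the Fourier representation of $\psi$ assumed in [25, Theorem 6] can fail even approximately.

**Remark 5.** *A space $E$ is uniformly curved [20] if operators that are contractions on $L^1$ and $L^\infty$, and whose $L^2$ norms tend to zero, also have norms tending to zero on $L^2(E)$. The space $\mathcal B'$ of Theorem 4 is uniformly convex but not uniformly curved (Section A.4). By (c), its unit ball does not embed uniformly into a Hilbert space.*

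## 5 Construction of the Embedding

We start from a kernel that is nearly pd on every small set of points, but far from every pd kernel. We deform it slowly as the number of points grows, and then combine all the scales in one norm.

### 5.1 Gluing quadratic forms

The forms in the next result need not be positive on all of $c_{00}$.

**Proposition 6** (Gluing)**.** *Let $1<\lambda<2$, $\kappa=\lambda^{1/3}$ and $j_0\in\mathbb N$. Let $R_0,R_1,\dots$ be shift invariant quadratic forms on $c_{00}$ with $R_0=\dots=R_{j_0}$. Suppose that for all $j\ge0$ and $\nu\in\Sigma_{j+2}$,*

$$R_j(\nu)\ge\|\nu\|_2^2,\qquad \kappa^{-1}R_j(\nu)\le R_{j+1}(\nu)\le\kappa R_j(\nu). \tag{5}$$

*Then $c_{00}$ has a shift invariant norm satisfying (2) and*

$$\|\nu\|^2\le\lambda^jR_j(\nu)\quad(\nu\in\Sigma_j,\ j\ge0),\qquad R_0(\nu)\le C_\lambda^2\|\nu\|^2\quad(\nu\in\Sigma_{j_0}), \tag{6}$$

*where $C_\lambda$ depends only on $\lambda$.*

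The norm is modeled on the approximation spaces of $n$-term approximation [6]. Letting a Hilbert structure change slowly with sparsity is in the spirit of twisted sums [12].

### 5.2 Locally positive definite kernels

Let $\Gamma_n$, $n\ge1$, be graphs on disjoint vertex sets $V_n$, with degrees at most $\Delta_n$, where $\Delta_n\ge3$. Put $w_n:=2^{-n}/\Delta_n$.

For $S\subset V_n$, an *$S$-join* is a set of edges whose odd-degree vertices are exactly $S$. Let $\tau(S)$ be the least size of an $S$-join. If there is none, set $\tau(S)=\infty$ and $z^{\infty}:=0$. On a tree, $z^{\tau(S)}$ is the moment $\mathbb E\prod_{v\in S}s_v$ of a Markov field of signs with edge correlation $z$. Using these moments on graphs of large girth is an idea from integrality gaps for the Sherali–Adams hierarchy [4, 7].

We transfer the moments to $\mathbb Z$ by Riesz products. Partition $\{0,1,2,\dots\}$ into sets $I_v$, with $|I_v|=2^n$ for $v\in V_n$. Every integer has a unique expansion $a=\sum_ia_i3^i$ with $a_i\in\{-1,0,1\}$. Put
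$$I(a):=\{i:a_i\ne0\},\qquad S_n(a):=\{v\in V_n:|I(a)\cap I_v|\text{ is odd}\}.$$

A *moment function* on $V_n$ is a function $m_n$ on its subsets with $|m_n|\le1$ and $m_n(\emptyset)=1$. For a sequence $\mathbf m=(m_n)$ define

$$\chi_{\mathbf m}(a):=2^{-|I(a)|}\prod_nm_n(S_n(a)),\qquad R_{\mathbf m}(\nu):=2\|\nu\|_2^2+\sum_{a,b}\nu(a)\nu(b)\chi_{\mathbf m}(a-b). \tag{7}$$

Our starting point is

$$m_{n,0}(S):=\frac1{w_n}\int_{1-2w_n}^{1-w_n}z^{\tau(S)}\,dz,\qquad h_0:=\chi_{(m_{n,0})_n}+2\cdot\mathbb 1_{\{0\}}.$$

For $u,v\in V_n$ and distinct $i\in I_u$, $l\in I_v$, this gives

$$h_0(3^i\pm3^l)=\frac1{4w_n}\int_{1-2w_n}^{1-w_n}z^{\operatorname{dist}(u,v)}\,dz. \tag{8}$$

Let $\mathbb P_v$ be uniform on $\{3^i:i\in I_v\}$, and put $b_v:=3^{\min I_v}$. By (8),

$$\int h_0(a-b_u)\,d(\mathbb P_u-\mathbb P_v)(a)\ge\tfrac14(1-e^{-1})>0.15\qquad\text{if }\operatorname{dist}(u,v)\ge1/w_n. \tag{9}$$

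### 5.3 The resulting norm

**Theorem 7.** *Fix $1<\lambda<2$ and $(\Delta_n)$. There are integers $g_n$, and a constant $C$ depending only on $\lambda$, with the following property. If each $\Gamma_n$ has girth at least $g_n$, then $c_{00}$ has a shift invariant norm such that:*

*(i) inequality (2) holds, and $\|\delta_0\|\le\sqrt3$;*

*(ii) some linear functional $y$ of norm at most $C$ satisfies $|y(\delta_a)-h_0(a)|\le1/200$ for all $a\in\mathbb Z$;*

*(iii) $\|\mathbb P_u-\mathbb P_v\|^2\le14(\lambda/2)^n$ whenever $u,v$ are adjacent in $\Gamma_n$.*

By (ii), (9) and shift invariance,

$$\|\mathbb P_u-\mathbb P_v\|\ge\frac1{10C}\qquad\text{if }\operatorname{dist}(u,v)\ge1/w_n. \tag{10}$$

Thus edges shrink while distant vertices stay apart. On expanders this is impossible in a Hilbert space, which leads to Theorem 4. With bounded degrees we obtain the following.

**Corollary 8.** *Let $(H_i)$ be graphs of uniformly bounded degree whose girths tend to infinity. There are a uniformly convex Banach space $E$, a constant $L$, a function $\rho$ with $\rho(r)\to\infty$ as $r\to\infty$, and maps $f_i:H_i\to E$ such that*
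$$\rho(\operatorname{dist}(u,v))\le\|f_i(u)-f_i(v)\|\le L\operatorname{dist}(u,v).$$
*In particular, the Ramanujan expanders of [16] of any fixed degree embed coarsely into a uniformly convex space.*

## 6 Conclusion & Discussion

Uniformly convex embeddings of probability measures are richer than Hilbertian ones in a sense that no change of kernel or rescaling of distances removes. The $L^q$ examples do not exhibit this, and a different kind of space was needed.

The result has three limitations. The measures in Theorem 4(a) are not tight. This is unavoidable for a bounded continuous feature map, since tight sequences as in (a) have subsequences with a common weak limit. We reach any prescribed type $t<2$, but do not know whether type 2 is possible. Finally, we give no efficient way to evaluate $\gamma_K$, so the computational concern raised in [25] remains.

## A Appendix: Proofs

### A.1 Proof of Theorem 3

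The case $q=2$ is immediate. Otherwise let $r=\infty$ if $q>2$ and $r=1$ if $q<2$. Put $\alpha(z)=(1-z)/r+z/2$, so that $\alpha(\theta)=1/q$. Let $p=q/(q-1)$, and let $g$ be a simple function with $\|g\|_{L^p(\mu)}=1$. Define
$$b_z=\operatorname{sgn}(b)|b|^{q\alpha(z)},\qquad g_z=\operatorname{sgn}(g)|g|^{p(1-\alpha(z))},$$
$$H(z)=\iint b_z(x,\omega)g_z(\omega)\,d\mu(\omega)\,d(\mathbb P-\mathbb Q)(x).$$
The function $H$ is bounded and continuous on $0\le\operatorname{Re}z\le1$, and analytic inside. Hölder's inequality gives
$$|H(is)|\le2,\qquad |H(1+is)|\le D(s):=\Big\|\int b_{1+is}(x,\cdot)\,d(\mathbb P-\mathbb Q)(x)\Big\|_{L^2(\mu)}.$$

Hirschman's three lines lemma [9] provides probability measures $\sigma_0,\sigma_1$, depending only on $\theta$, with
$$\log|H(\theta)|\le(1-\theta)\int\log|H(is)|\,d\sigma_0(s)+\theta\int\log|H(1+is)|\,d\sigma_1(s).$$
Applying Jensen's inequality and taking the supremum over $g$ gives $\gamma_K\le2^{1-\theta}(\int D^2d\sigma_1)^{\theta/2}$. The last integral equals $\gamma_k^2$ for
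$$k(x,x')=\operatorname{Re}\int\langle b_{1+is}(x,\cdot),b_{1+is}(x',\cdot)\rangle_{L^2(\mu)}\,d\sigma_1(s).\qquad\square$$

### A.2 Proof of Proposition 6

Define
$$F(\nu):=\inf\Big\{\sum_j\kappa^{2j}R_j(\nu_j):\ \nu=\sum_{j\ge0}\nu_j\text{ is a finite sum},\ \nu_j\in\Sigma_j\Big\},\qquad N:=\sqrt F.$$
The function $N$ is finite, absolutely homogeneous and shift invariant. By (5) and Cauchy–Schwarz, $\|\nu\|_2\le(1-\kappa^{-2})^{-1/2}N(\nu)$.

*Step 1: the parallelogram law.* Let $x=\sum x_j$ and $y=\sum y_j$ with $x_j,y_j\in\Sigma_j$. Then $x_j\pm y_j\in\Sigma_{j+1}$. Since $R_{j+1}$ is a quadratic form,
$$F(x+y)+F(x-y)\le2\sum_j\kappa^{2j+2}\big(R_{j+1}(x_j)+R_{j+1}(y_j)\big)\le2\kappa^3\sum_j\kappa^{2j}\big(R_j(x_j)+R_j(y_j)\big).$$
Hence $N$ satisfies (2), and therefore (3). In particular, $N$ is a quasi-norm with constant at most 2.

*Step 2: a lower bound on sparse vectors.* Let $\nu\in\Sigma_{j_0}$, and let $\nu=\sum\nu_j$ with $\nu_j\in\Sigma_j$. Put $r_j=\nu-\sum_{i<j}\nu_i$, so that $r_j=\nu_j+r_{j+1}$. These three vectors are supported in a common set of size at most
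$$2^{j_0}+2^{j+1}\le2^{\max(j,j_0)+2}.$$
On vectors supported in that set, $R_j$ is positive and $R_j\le\kappa R_{j+1}$. For $j\ge j_0$ this is (5), and for $j<j_0$ it follows from $R_j=R_{j+1}=R_{j_0}$. The triangle inequality therefore gives
$$R_j(r_j)^{1/2}\le R_j(\nu_j)^{1/2}+\kappa^{1/2}R_{j+1}(r_{j+1})^{1/2}.$$
We have $r_0=\nu$, and $r_j=0$ for large $j$. Iterating yields $R_0(\nu)^{1/2}\le\sum_j\kappa^{j/2}R_j(\nu_j)^{1/2}$. By Cauchy–Schwarz,

$$R_0(\nu)\le(1-\kappa^{-1})^{-1}F(\nu). \tag{11}$$

*Step 3: local convexity.* We use Kalton's argument [11], tracking the constants. By the Aoki–Rolewicz theorem [13], there are an absolute $r\in(0,1]$ and a quasi-norm $N'$, equivalent to $N$ up to absolute constants, with $N'(x+y)^r\le N'(x)^r+N'(y)^r$. Set
$$\beta_l:=2^{-l}\sup\Big\{N'\Big(\sum_{i\le2^l}x_i\Big):N(x_i)\le1\Big\}.$$
Given such $x_i$, (3) provides signs $\epsilon_i$ with $N(\sum\epsilon_ix_i)\le(2\lambda)^{l/2}$. We may assume that at most half of the signs are negative. From $\sum x_i=\sum\epsilon_ix_i+2\sum_{\epsilon_i=-1}x_i$ we obtain
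$$\beta_l^r\le\beta_{l-1}^r+C_0(\lambda/2)^{lr/2}$$
with $C_0$ absolute. So $\sup_l\beta_l$ is bounded in terms of $\lambda$.

Now let $\sum_{i\le k}\alpha_ix_i$ be a convex combination with $N(x_i)\le1$, and take $2^l\ge k$. Split $2^l\alpha_ix_i$ into $\lceil2^l\alpha_i\rceil$ equal pieces. There are at most $2^{l+1}$ pieces in all, so $N'(\sum\alpha_ix_i)\le2\beta_{l+1}$. By homogeneity, every finitely valued random vector $\xi$ satisfies

$$N(\mathbb E\xi)\le C'_\lambda\,\mathbb EN(\xi). \tag{12}$$

*Step 4: the norm.* Put $\|\nu\|^2:=\inf\{\mathbb EF(\xi):\mathbb E\xi=\nu\}$, with $\xi$ finitely valued. This function is convex, even and homogeneous of degree two. By (12), $\|\nu\|\le N(\nu)\le C'_\lambda\|\nu\|$. So $\|\cdot\|$ is a shift invariant norm.

For independent $\xi,\zeta$ with means $x,y$, Step 1 gives
$$\|x+y\|^2+\|x-y\|^2\le\mathbb EF(\xi+\zeta)+\mathbb EF(\xi-\zeta)\le2\lambda\big(\mathbb EF(\xi)+\mathbb EF(\zeta)\big).$$
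This proves (2). The first part of (6) follows from the one-term decomposition, and the second from (11). $\square$

### A.3 Proof of Theorem 7

We need four lemmas. Call a moment function *genuine* if it has the form $m(S)=\mathbb E\prod_{v\in S}s_v$ for random signs $(s_v)$. Call it *$L$-genuine* if it is real and, for every vertex set $U$ with $|U|\le L$, some genuine $m'$ satisfies $|m(S)-m'(S)|\le1/L$ for all $S\subset U$. Both properties are preserved by averaging, and $L$-genuine implies $L'$-genuine for $L'\le L$.

**Lemma 9.** *Let $M\in\mathbb N$, $|\operatorname{supp}\nu|\le M$ and $L\ge M^3$.*

*(a) If every $m_n$ is $L$-genuine, then $R_{\mathbf m}(\nu)\ge\|\nu\|_2^2$.*

*(b) If $|m_n(S)-m'_n(S)|\le1/L$ for all $n$ and all $|S|\le L$, then $|R_{\mathbf m}(\nu)-R_{\mathbf m'}(\nu)|\le\|\nu\|_2^2$.*

*Proof.* (b) Let $a$ be a difference of two points of $\operatorname{supp}\nu$. If $|I(a)|>M$, then $|\chi_{\mathbf m}(a)-\chi_{\mathbf m'}(a)|\le2^{-M}\le1/M$. Otherwise, at most $|I(a)|$ of the sets $S_n(a)$ are nonempty, and the difference is at most $2^{-|I(a)|}|I(a)|/L\le1/M$. The two forms thus differ by at most $\|\nu\|_1^2/M\le\|\nu\|_2^2$.

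(a) The proof of (b) compares moments only on the sets $S_n(a)$ with $|I(a)|\le M$. Their union has at most $M^3$ vertices. So the conclusion of (b) holds for some sequence $\mathbf m'$ of genuine moment functions.

Realize the $m_n'$ by signs that are independent across $n$, and let $v(i)$ be the vertex with $i\in I_{v(i)}$. For large $l$, $\chi_{\mathbf m'}(a)$ is the $a$-th Fourier coefficient of the nonnegative function
$$\omega\mapsto\mathbb E\prod_{i\le l}\big(1+s_{v(i)}\cos(3^i\omega)\big).$$
Hence $\chi_{\mathbf m'}$ is pd and $R_{\mathbf m'}(\nu)\ge2\|\nu\|_2^2$, which proves (a). $\square$

**Lemma 10.** *For $L\in\mathbb N$ and $0<w<1/2$ there is $g(L,w)$ such that the following hold in every graph of girth at least $g(L,w)$ and degree at most $1/(2w)$.*

*(a) For $z\in[0,1-w]$, the function $S\mapsto z^{\tau(S)}$ is $L$-genuine.*

*(b) For $z\in[0,w]$, there is a genuine $\pi_z$, polynomial in $z$, with $|\pi_z(S)-z^{\tau(S)}|\le1/L$ for all $|S|\le L$.*

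*Proof.* Choose an integer $r\ge1$ with $(1-w)^r\le L^{-2}$, and take $g(L,w)>2^Lr$.

(a) Let $|U|\le L$. For each $S\subset U$ with $\tau(S)\le r$, choose a smallest $S$-join. The union of these joins has at most $2^Lr$ edges, so it is a forest. Add the remaining vertices to it as isolated points.

Give one root in each component a uniform sign and each edge a sign of mean $z$, all independently. Let $s_v$ be the root sign times the edge signs on the path to $v$. Then $\mathbb E\prod_{v\in S}s_v=z^{\tau'(S)}$, where $\tau'\ge\tau$ is computed in the forest. If $S\subset U$ and $\tau(S)\le r$, then $\tau'(S)=\tau(S)$. If $\tau(S)>r$, both moments lie in $[0,1/L]$.

(b) Open each edge independently with probability $z$, and give the open clusters independent uniform signs. The resulting moment $\pi_z(S)$ is the probability that every cluster meets $S$ in an even number of vertices. Equivalently, it is the probability that some $S$-join is open. Hence $\pi_z(S)\ge z^{\tau(S)}$.

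An open self-avoiding path of length $r$ starts in $S$ with probability at most $L2^{-r}\le1/L$. Suppose there is no such path and some $S$-join is open. Pairing the vertices of $S$ within clusters gives an open $S$-join with at most $Lr$ edges. The symmetric difference of two distinct $S$-joins contains a cycle, and the girth exceeds $2Lr$. So this open join is the unique smallest one, and $\pi_z(S)\le z^{\tau(S)}+1/L$. $\square$

The next lemma shows that a small change in $z$ costs only a small power of the sparsity.

**Lemma 11.** *For $\eta>0$ and $0<w<1/2$ there are $\delta,A>0$ with the following property. Let $f$ be a polynomial bounded by $M\ge1$ on the closed unit disc. Let $W,W'\subset[0,1-w]$ be intervals of length $w$ that differ by a shift of at most $\delta w$. Then*
$$\frac1w\int_{W'}|f|\le AM^\eta\Big(1+\frac1w\int_W|f|\Big).$$

*Proof.* Let $p$ be the Taylor polynomial of $f$ of degree $r=\lceil w^{-1}\log(M/w)\rceil$. Cauchy's estimates give $|f-p|\le M(1-w)^{r+1}/w\le1$ on $[0,1-w]$.

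Rescale $W$ to $[-1,1]$ and expand $p=\sum_{l\le r}(2l+1)c_lP_l$ in Legendre polynomials. Then $|c_l|\le w^{-1}\int_W|p|$. The interval $W'$ is mapped into $[-1-2\delta,1+2\delta]$, where $|P_l|\le e^{l\operatorname{arccosh}(1+2\delta)}\le e^{2l\sqrt\delta}$. Thus
$$\max_{W'}|p|\le(r+1)^2e^{2r\sqrt\delta}\,\frac1w\int_W|p|.$$
With $\sqrt\delta=\eta w/4$, the prefactor is $O_{\eta,w}(M^\eta)$. $\square$

**Lemma 12.** *Let $R,R'$ be positive functions on a set, with $\Lambda^{-1}R\le R'\le\Lambda R$ for some $\Lambda\ge1$. If $2+2\log\Lambda\le j\log\kappa$, then one can pass from $R$ to $R'$ in $j$ steps through convex combinations of them, with all consecutive ratios in $[\kappa^{-1},\kappa]$.*

*Proof.* At every point of the set,
$$\Big|\frac d{ds}\log\big((1-s)R+sR'\big)\Big|\le\min\Big(\Lambda,\frac1s\Big)+\min\Big(\Lambda,\frac1{1-s}\Big).$$
The right side has integral $2+2\log\Lambda$ over $[0,1]$. Divide $[0,1]$ into $j$ intervals carrying equal shares of this integral. $\square$

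*Proof of Theorem 7.* Put $\kappa=\lambda^{1/3}$ and $\eta=\frac14\log\kappa$. Choose $j_0$ with $6C_\lambda(\lambda/2)^{j_0/2}\le1/200$. This is possible because $C_\lambda$ does not depend on $j_0$.

*Step 1: parameters.* Nothing in this step depends on the graphs. Apply Lemma 11 with $w=w_n$, and call its constants $\delta_n$ and $A_n'$. Put $A_n=2+2\cdot3^\eta A_n'$. Choose intervals of length $w_n$,
$$W_{n,0}=[1-2w_n,1-w_n],\quad W_{n,1},\quad\dots,\quad W_{n,k_n}=[0,w_n],$$
each obtained from the previous one by a left shift of at most $\delta_nw_n$.

Recursively choose integers $J_n\ge\max(j_0,n+1)$ such that $J_{n+1}\ge2^{k_n+1}J_n$ and

$$2+2\log\big(A_n2^{(2j+2)\eta}\big)\le j\log\kappa\qquad\text{for all }j\ge J_n. \tag{13}$$

This can be done because $4\eta\log2<\log\kappa$. Finally, set
$$M_n=2^{J_{n+1}+2},\qquad g_n=g(M_n^3,w_n).$$

*Step 2: deforming one factor at a time.* Now let the graphs be given. For $i\le k_n$, let $m_{n,i}(S)$ be the average of $z^{\tau(S)}$ over $W_{n,i}$. By Lemma 10(a), this function is $M_n^3$-genuine. Let $m_{n,k_n+1}$ be the average of $\pi_z$ over $[0,w_n]$, which is genuine.

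For $0\le i\le k_n+1$, let $R^{n,i}$ be the form (7) with
$$m_l=m_{l,k_l+1}\ \ (l<n),\qquad m_n=m_{n,i},\qquad m_l=m_{l,0}\ \ (l>n).$$
Note that $R^{n,k_n+1}=R^{n+1,0}$. Since $M_l$ increases with $l$, every factor of $R^{n,i}$ is $M_n^3$-genuine.

We claim that if $|\operatorname{supp}\nu|\le M\le M_n$, then $R^{n,i}(\nu)\ge\|\nu\|_2^2$ for all $i$, and

$$(A_nM^\eta)^{-1}R^{n,i}(\nu)\le R^{n,i+1}(\nu)\le A_nM^\eta R^{n,i}(\nu)\qquad(0\le i\le k_n). \tag{14}$$

The lower bound is Lemma 9(a). To prove (14), normalize $\|\nu\|_2=1$. Let $f(z)$ be the value of the form at $\nu$ when its $n$-th factor is replaced by $S\mapsto z^{\tau(S)}$. Then $f$ is a polynomial, and $|f|\le2+M\le3M$ on the unit disc. Lemmas 9(a) and 10(a) give $f\ge1$ on $[0,1-w_n]$.

For $i\le k_n$, $R^{n,i}(\nu)$ is the average of $f$ over $W_{n,i}$. Lemma 11, applied in both directions, therefore proves (14) for $i<k_n$. For $i=k_n$, Lemmas 9(b) and 10(b) show that the two values differ by at most 1. Both are at least 1, so their ratio lies in $[1/2,2]$.

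*Step 3: the forms $R_j$.* Set

- $R_j=R^{1,0}$ for $j\le J_1$;
- $R_{2^iJ_n}=R^{n,i}$ for $0\le i\le k_n+1$;
- $R_j=R^{n+1,0}$ for $2^{k_n+1}J_n\le j\le J_{n+1}$.

The remaining indices lie between $j$ and $2j$, where $j=2^iJ_n$ and $i\le k_n$. Fill each such gap by applying Lemma 12 on $\Sigma_{2j+2}\setminus\{0\}$. Its hypothesis follows from (13), and from (14) with $M=2^{2j+2}\le M_n$.

The resulting forms are shift invariant and satisfy (5). Proposition 6 supplies a norm, and (i) holds because $R_0(\delta_0)=3$.

*Step 4: proof of (iii).* The vector $\nu=\mathbb P_u-\mathbb P_v$ lies in $\Sigma_{n+1}$, and $R_{\mathbf m}(\nu)$ depends only on $m_n$. Since $n+1\le J_n$, the form $R_{n+1}$ is a convex combination of forms with $m_n=m_{n,0}$. By (8),
$$R_{n+1}(\nu)=4\cdot2^{-n}+2\Big(2^{-n}+\frac{1-2^{-n}}4\Big)-\frac12\Big(1-\frac32w_n\Big)\le7\cdot2^{-n}.$$
Now (6) gives $\|\nu\|^2\le7\lambda^{n+1}2^{-n}\le14(\lambda/2)^n$.

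*Step 5: proof of (ii).* Put $\ell(\nu)=\sum_ah_0(a)\nu(a)$. This is the bilinear form of $R_0$ evaluated at $(\delta_0,\nu)$. Since $R_0$ is positive on $\Sigma_{j_0+2}$, Cauchy–Schwarz and (6) give
$$|\ell(\nu)|\le\sqrt3C_\lambda\|\nu\|\qquad(\nu\in\Sigma_{j_0}).$$

We extend this by Maurey's sampling argument. Given any $\nu$ with $\|\nu\|_1=1$, let $\xi=\operatorname{sgn}(\nu(a))\delta_a$ with probability $|\nu(a)|$. Let $\bar\xi\in\Sigma_{j_0}$ be the mean of $2^{j_0}$ independent copies of $\xi$. Symmetrization and (3) give $\mathbb E\|\bar\xi-\nu\|\le2\sqrt3(\lambda/2)^{j_0/2}$. Since $\ell(\nu)=\mathbb E\ell(\bar\xi)$, homogeneity and the choice of $j_0$ yield
$$|\ell(\nu)|\le\sqrt3C_\lambda\|\nu\|+\tfrac1{200}\|\nu\|_1\qquad(\nu\in c_{00}).$$

Apply the Hahn–Banach theorem to the diagonal of $c_{00}\oplus c_{00}$. It splits $\ell=y+y'$ with $|y(\nu)|\le\sqrt3C_\lambda\|\nu\|$ and $|y'(\nu)|\le\|\nu\|_1/200$. This proves (ii). $\square$

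### A.4 Proof of Theorem 4 and Remark 5

*The graphs.* Choose $\lambda>1$ with $2\lambda<2^{2/t}$. For every prime $p\equiv1\pmod4$, [16] provides connected $(p+1)$-regular graphs of arbitrarily large girth whose normalized adjacency operator has norm at most $2\sqrt p/(p+1)$ on functions of mean zero.

Take such primes $p_n\to\infty$, and put $\Delta_n=p_n+1$ and $\varepsilon_n=2\sqrt{p_n}/(p_n+1)$. Choose $\Gamma_n$ from this family with girth at least $g_n$. Take it so large that at most a fraction $1/n$ of the pairs $(u,v)$ have $\operatorname{dist}(u,v)<1/w_n$.

Let $E$ be the completion of $c_{00}$ in the norm of Theorem 7, renormed by Theorem 2. It is uniformly convex, uniformly smooth and of type $t$. The shift $U\delta_a=\delta_{a+1}$ is an isometry of $E$.

*The RKBS.* Let $\mathcal H_0$ be the RKHS of $k_0(x,x')=e^{-\|x-x'\|^2}$ on $\mathbb R^d$. Define
$$\Phi(x):=\big(r\mapsto\delta_{\lfloor r+x_1\rfloor},\ k_0(\cdot,x)\big)\in L^2([0,1);E)\oplus_2\mathcal H_0.$$
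This map is bounded and continuous. Let $\mathcal W$ be the closed span of its range. Then $\mathcal W$ is uniformly convex, uniformly smooth and of type $t$. Writing $\{\cdot\}$ for the fractional part, the formula
$$T_x(f,g)=\big(r\mapsto U^{\lfloor r+x_1\rfloor}f(\{r+x_1\}),\ g(\cdot-x)\big)$$
defines a group of isometries with $T_x\Phi(x')=\Phi(x+x')$.

For $s\in(0,1/200)$, to be chosen below, define $\Psi_0\in\mathcal W'$ by
$$\Psi_0(f,g)=\int_0^1y(f(r))\,dr+s\,g(0),$$
and put $\Psi_x=\Psi_0\circ T_{-x}$. Let $\mathcal B$ be the closed span of $\{\Psi_x\}$ in $\mathcal W'$. Then $\mathcal B'=\mathcal W/\mathcal B^\perp$.

Regard $f\in\mathcal B$ as the function $x\mapsto f(\Phi(x))$, and the class of $\zeta\in\mathcal W$ as the function $x\mapsto\Psi_x(\zeta)$. Both identifications are injective, and point evaluations are continuous. So $\mathcal B$ is an s.i.p. RKBS with a translation invariant norm and a bounded embedding, and $\mathcal B'$ has type $t$. Its kernel is
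$$K(x,x')=\Psi_x(\Phi(x'))=h(x'-x),\qquad h:=\Psi_0\circ\Phi.$$
Thus $\psi(x)=h(-x)$ is bounded and continuous. On $\mathbb Z$ we have $|h-h_0|\le1/100$. By (1),

$$\gamma_K(\mathbb P,\mathbb Q)\ge\frac1{\|\Psi_0\|}\sup_b\Big|\int h(x-b)\,d(\mathbb P-\mathbb Q)(x)\Big|. \tag{15}$$

Put $c=1/(10\|\Psi_0\|)$.

*Injectivity.* The function $\psi$ is a fixed bounded function plus $se^{-\|x\|^2}$. Its distributional Fourier transform can therefore vanish on a given ball for at most one value of $s$. Considering balls with rational centers and radii, we can choose $s$ so that $\operatorname{supp}\hat\psi=\mathbb R^d$.

If $\gamma_K(\mathbb P,\mathbb Q)=0$, then (15) gives $\psi*f=0$ for $f=e^{-\|\cdot\|^2}*(\mathbb P-\mathbb Q)\in L^1$. For bounded $\psi$, this forces $\hat f$ to vanish on $\operatorname{supp}\hat\psi$ [22, Theorem 9.3]. Hence $\mathbb P=\mathbb Q$.

*(a)* Let $\mathbb P_n$ be the law of $b_u+b_v$ for a uniform directed edge $(u,v)$ of $\Gamma_n$. Let $\mathbb Q_n$ be its law for independent uniform vertices. Let $\mathsf A_n$ be the normalized adjacency operator and $\mathsf E_n$ the projection onto constants. With $f(v)=e^{i\omega_1b_v}$,
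$$|\phi_{\mathbb P_n}(\omega)-\phi_{\mathbb Q_n}(\omega)|=\Big|\frac1{|V_n|}\sum_vf(v)\,(\mathsf A_n-\mathsf E_n)f(v)\Big|\le\varepsilon_n\to0.$$

By (8), and since $h_0(2b_v)\le1/4$,
$$\int h_0\,d\mathbb P_n\ge\frac{1-2w_n}4,\qquad\int h_0\,d\mathbb Q_n\le\frac1{4n}+\frac1{4e}.$$
So $\int h\,d(\mathbb P_n-\mathbb Q_n)\ge1/10$ for large $n$. After discarding finitely many terms, (15) gives $\gamma_K(\mathbb P_n,\mathbb Q_n)\ge c$.

If $g$ is the Fourier transform of a finite complex measure, Fubini's theorem gives $\int g\,d(\mathbb P_n-\mathbb Q_n)\to0$. Hence $\|h-g\|_\infty\ge1/20$, and the same bound holds for $\psi$.

*(b)* Put $\nu=\mathbb P_n-\mathbb Q_n$, and define $f:\mathbb Z\to\mathcal H$ by $f(a)=k(\cdot,a)\mathbb 1_{[1,N]}(a)$. Plancherel's theorem gives
$$\sum_{b\in\mathbb Z}\Big\|\sum_a\nu(a)f(a+b)\Big\|_{\mathcal H}^2\le\varepsilon_n^2N\sup_xk(x,x).$$
For $N-O_n(1)$ values of $b$, the summand equals $\gamma_k^2(\mathbb P_n*\delta_b,\mathbb Q_n*\delta_b)$. Letting $N\to\infty$ yields
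$$\inf_b\gamma_k^2(\mathbb P_n*\delta_b,\mathbb Q_n*\delta_b)\le\varepsilon_n^2\sup_xk(x,x).$$
Translation leaves $\gamma_K$ unchanged, so (b) follows.

*(c)* The Gram matrix of $k_0$ on $\mathbb Z$ is bounded on $\ell^2$. Hence
$$\gamma_K(\mathbb P_u,\mathbb P_v)\le\|\mathbb P_u-\mathbb P_v\|_E+O(\|\mathbb P_u-\mathbb P_v\|_2).$$
By Theorem 7(iii), this tends to zero uniformly over the edges of $\Gamma_n$. On the other hand, (9) and (15) give $\gamma_K(\mathbb P_u,\mathbb P_v)\ge c$ for at least a fraction $1-1/n$ of all pairs.

The spectral gap gives
$$\mathbb E_{u,v}\|\Xi(\mathbb P_u)-\Xi(\mathbb P_v)\|^2\le\frac1{1-\varepsilon_n}\,\mathbb E_{u\sim v}\|\Xi(\mathbb P_u)-\Xi(\mathbb P_v)\|^2,$$
where the left average is over all pairs and the right one is over edges. The right side tends to zero by uniform continuity. This proves (c).

*Remark 5.* Let $f_n(v)=\int K(\cdot,x)\,d\mathbb P_v(x)$ for $v\in V_n$. These functions are uniformly bounded. By the estimates in (c), in $L^2(V_n;\mathcal B')$ with the uniform probability measure,
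$$\|f_n-\mathsf A_nf_n\|\to0,\qquad\liminf_n\|f_n-\mathsf E_nf_n\|\ge c/2.$$
The operators $(\mathsf A_n-\mathsf E_n)/2$ are contractions on $L^1$ and $L^\infty$, and their $L^2$ norms tend to zero. Their norms on $L^2(V_n;\mathcal B')$ do not. $\square$

### A.5 Proof of Corollary 8

Use Theorem 7 with $\lambda=3/2$ and all $\Delta_n$ equal to a common degree bound. Whenever $n\le i$ and $H_i$ has girth at least $g_n$, apply it with $\Gamma_n=H_i$ and with long cycles as the other graphs. This gives a Banach space $E_{i,n}$ satisfying (2), and a map $f_{i,n}:v\mapsto\mathbb P_v$ satisfying (iii) and (10).

Let $E$ be the $\ell^2$ sum of all the $E_{i,n}$, and put $f_i=\bigoplus_nf_{i,n}$. By (iii), each $f_i$ is Lipschitz with constant at most $(14\sum_n(3/4)^n)^{1/2}$.

Fix $N$. For all but finitely many $i$, the maps $f_{i,1},\dots,f_{i,N}$ are defined. If $\operatorname{dist}(u,v)$ exceeds both $1/w_N$ and the diameters of the exceptional graphs, then (10) gives
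$$\|f_i(u)-f_i(v)\|\ge\frac{\sqrt N}{10C}.$$
This provides $\rho$. Finally, $E$ satisfies (2), so by Theorem 2 it has an equivalent uniformly convex norm. $\square$

## References

[1] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[2] U. Bader, A. Furman, T. Gelander, and N. Monod. Property (T) and rigidity for actions on Banach spaces. *Acta Math.*, 198:57–105, 2007.

[3] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis, Vol. 1*. American Mathematical Society, 2000.

[4] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *Proc. ACM Symposium on Theory of Computing*, 2009.

[5] M. Daher. Homéomorphismes uniformes entre les sphères unité des espaces d'interpolation. *Canad. Math. Bull.*, 38:286–294, 1995.

[6] R. A. DeVore. Nonlinear approximation. *Acta Numerica*, 7:51–150, 1998.

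[7] W. Fernandez de la Vega and C. Kenyon-Mathieu. Linear programming relaxations of maxcut. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2007.

[8] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

[9] I. I. Hirschman. A convexity theorem for certain groups of transformations. *J. Analyse Math.*, 2:209–218, 1953.

[10] R. C. James. Uniformly non-square Banach spaces. *Ann. of Math.*, 80:542–550, 1964.

[11] N. J. Kalton. Convexity, type and the three space problem. *Studia Math.*, 69:247–287, 1981.

[12] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.*, 255:1–30, 1979.

[13] N. J. Kalton, N. T. Peck, and J. W. Roberts. *An F-space Sampler*. Cambridge University Press, 1984.

[14] T. Kondo. CAT(0) spaces and expanders. *Math. Z.*, 271:343–355, 2012.

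[15] V. Lafforgue. Un renforcement de la propriété (T). *Duke Math. J.*, 143:559–602, 2008.

[16] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8:261–277, 1988.

[17] M. Megrelishvili. Fragmentability and representations of flows. *Topology Proc.*, 27:497–544, 2003.

[18] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 119:1–95, 2014.

[19] N. Ozawa. A note on non-amenability of $\mathcal B(\ell_p)$ for $p=1,2$. *Internat. J. Math.*, 15:557–565, 2004.

[20] G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Mem. Amer. Math. Soc.*, 208(978), 2010.

[21] W. Rudin. Weak almost periodic functions and Fourier–Stieltjes transforms. *Duke Math. J.*, 26:215–220, 1959.

[22] W. Rudin. *Functional Analysis*, second edition. McGraw-Hill, 1991.

[23] M. Scetbon and G. Varoquaux. Comparing distributions: $\ell_1$ geometry improves kernel two-sample testing. In *Advances in Neural Information Processing Systems 32*, 2019.

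[24] M. Schölpple and I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? Preprint, 2023.

[25] B. K. Sriperumbudur, K. Fukumizu, and G. R. G. Lanckriet. Learning in Hilbert vs. Banach spaces: A measure embedding viewpoint. In *Advances in Neural Information Processing Systems 24*, 2011.

[26] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11:1517–1561, 2010.

[27] H. Zhang, Y. Xu, and J. Zhang. Reproducing kernel Banach spaces for machine learning. *Journal of Machine Learning Research*, 10:2741–2775, 2009.
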